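# Stable Specifying Queries Characterize Polynomial-query Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning when the size of the target is unknown. Hayashi, Matsumoto, Shinohara and Takeda proposed that learnability is equivalent to the existence of good queries together with a fixed set of specifying queries for each concept. We allow this set to depend on the teacher, provided that, for each teacher, only polynomially many queries can alter the set by a change of their own answer. We prove that the resulting criterion is necessary and sufficient for arbitrary queries, and we extend it from boolean concepts to arbitrary languages. We also determine when the change is needed. Among the 2047 combinations of Angluin's oracles, the earlier criterion is correct for 1955 and incorrect for the other 92. For the same 92, unrestricted dependence on the teacher is insufficient, and zero-error randomization can save exponentially many queries.

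## 1 Introduction

An experimenter searching for a law must find a simple candidate, and must then exclude its rivals, however complicated they are. The second task is delicate when an experiment has several legitimate outcomes. Each possible behavior of nature may admit a short confirmation, and yet the experimenter may be unable to find one.

Angluin's query model [1] makes these tasks precise. Learnability is characterized by approximate fingerprints for equivalence queries [2, 8], by a generalized teaching dimension for membership queries [12], and by certificates for the two together [12, 13]. With equivalence queries, there are also bounds in terms of the Littlestone dimension [5, 10]. For arbitrary queries, the general dimension of Balcázar et al. [4], which builds on [3], determines the number of queries up to a factor logarithmic in the cardinality of the class. This settles polynomial learnability when a bound on the target size is given. Without such a bound, the factor can be exponential.

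To our knowledge, the only uniform criterion for unknown size is Theorem 2 of Hayashi, Matsumoto, Shinohara and Takeda [11]. It requires *good queries*, which shrink every set of candidates, and a fixed set of *specifying queries*, which confirms the remaining candidate. We improve that theorem in three ways.

1. We replace fixed specifying queries by a weaker requirement, *stable* specifying queries, and obtain a characterization for every set of queries (Theorem 1).
2. We find exactly the combinations of Angluin's oracles for which fixed specifying queries give a characterization (Theorem 2). For the others, including subset queries alone, the theorem of [11] is false. Allowing an arbitrary certificate for each teacher, as the general dimension would suggest, does not repair it.
3. We extend the characterization to non-boolean concepts (Theorem 3), a problem left open in [11].

The guiding observation is that the teachers of one fixed concept form a full product space. Confirming the concept is therefore a total search problem, and Huang's sensitivity theorem [14] turns a locally stable choice of solutions into a strategy. Conversely, we show that every total search problem occurs in this way. Sensitivity was applied to search problems in [6, 9], and gaps between their deterministic, randomized and nondeterministic complexities go back to [16].

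## 2 Preliminaries

Concepts are named by nonempty strings over a fixed finite alphabet. The *size* of a concept is the length of its shortest name. Until Section 6, $\mathcal C_n$ denotes the concepts of the class $\mathcal C$ over $\{0,1\}^n$, and $\mathcal C_{m,n}$ those of size at most $m$. Thus $|\mathcal C_{m,n}|\le 2^{O(m)}$.

Queries and answers are also nonempty strings over a fixed finite alphabet. For the given $n$, let $\mathcal Q$ be the set of available queries, and $\mathcal Q_p$ the finite set of those of length at most $p$. Each concept $c$ has a nonempty set $c[\sigma]$ of *valid answers* to the query $\sigma$. Answers have length at most $n$, with Yes and No counted as single letters. Sections 3 and 4 assume nothing else about queries.

Angluin's eleven oracles are the following. MEM$(w)$ tells whether $w\in c$. Five further oracles take a name of a hypothesis $h\in\mathcal C_n$ and are listed in Table 1. Each of these has a weak version, prefixed by w, which says No in place of a counterexample.

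**Table 1.** The oracle may return any point of the indicated set. It returns Yes if the set is empty.

| EQU | SUP | SUB | DIS | EXH |
|---|---|---|---|---|
| $h\triangle c$ | $c\setminus h$ | $h\setminus c$ | $h\cap c$ | $\{0,1\}^n\setminus(h\cup c)$ |

A *teacher* for $c$ is a map $\tau$ with $\tau(\sigma)\in c[\sigma]$ for all $\sigma$. A deterministic learner need not repeat a query, so for such a learner this also covers adaptive adversaries. A *transcript* is a finite partial map from queries to answers. A concept is *consistent* with a transcript if all its answers are valid for that concept. The transcript *specifies* $c$ if $c$ is the only consistent concept in $\mathcal C_n$. The *cost* of a run is the total length of its queries and answers.

**Definition 1.** *The class $\mathcal C$ is* polynomial-query learnable *if a deterministic learner, given only $n$, identifies every $c\in\mathcal C_{m,n}$ against every teacher for $c$, at cost polynomial in $m$ and $n$. It is* Las Vegas learnable *if a randomized learner that never errs does so at polynomial expected cost against every fixed teacher.*

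In both cases, the transcript of a halting run specifies the target. Any other consistent concept would have a teacher producing the same run.

We regard learners as strategies and impose no computability requirement. If the finite sets $\mathcal C_n$, $\mathcal C_{m,n}$, $\mathcal Q_p$ and $c[\sigma]$ can be computed, exhaustive search makes the learner of Section 4 an algorithm. All the examples in Section 5 are of this kind.

Polynomials are taken positive, integer-valued and nondecreasing. A condition involving $p$ is said to *hold* if, for some polynomial, it is true for all $m,n$ with $p=p(m,n)$. Each of our conditions remains true when $p$ is increased.

## 3 Good Queries

We first recall how a candidate is found.

**Definition 2 ([11]).** *A query is* $\delta$-good *for a set $T$ of concepts if each answer is valid for at most $(1-\delta)|T|$ members of $T$.*

**(G)** Every $T\subseteq\mathcal C_{m,n}$ with $|T|\ge2$ has a $1/p$-good query in $\mathcal Q_p$.

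The next lemma is Theorem 1 of [11], with the usual averaging argument added to cover randomization.

**Lemma 1.**

*(i) Under (G), a learner given $m$ can leave at most one consistent concept in $\mathcal C_{m,n}$ by asking $O(mp)$ queries from $\mathcal Q_p$.*

*(ii) If $\mathcal C$ is Las Vegas learnable, even with $m$ given to the learner, then (G) holds.*

*Proof.* (i) After $j$ good queries, at most $(1-1/p)^j2^{O(m)}$ candidates remain.

(ii) Let $P=P(m,n)$ bound the expected cost, and put $p=16P$. Suppose that $T$ violates (G). Each $\sigma\in\mathcal Q_p$ then has an answer $a(\sigma)$ that is invalid for fewer than $|T|/p$ members of $T$. For $c\in T$, choose a teacher $\tau_c$ that agrees with $a$ wherever $a$ is valid for $c$.

By Markov's inequality and averaging, we can fix the coins so that at least $3|T|/4$ concepts $c$ are identified against $\tau_c$ at cost at most $4P$. Run the learner with these coins against $a$, stopping before the total length of its queries exceeds $4P$. Fewer than $|T|/4$ concepts are contradicted. Hence more than $|T|/2\ge1$ of the identified concepts are not contradicted. All of them produce this same run, and so the same output, which is impossible. □

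## 4 Stable Specifying Queries

We now turn to confirming a candidate. The teachers for $c$, restricted to $\mathcal Q_p$, form the finite product
$$\Omega_p(c)=\prod_{\sigma\in\mathcal Q_p}c[\sigma].$$
For a function $f$ on a product, a coordinate is *sensitive* at $x$ if some change of that coordinate alone changes $f(x)$. The *sensitivity* of $f$ is the largest number of sensitive coordinates at one point.

**Definition 3.** *A* specifying rule of size $p$ *for $c$ assigns to each $\tau\in\Omega_p(c)$ a set $W(\tau)\subseteq\mathcal Q_p$ of at most $p$ queries, such that the restriction of $\tau$ to $W(\tau)$ specifies $c$.*

A rule sees the whole teacher, which may consist of exponentially many answers. It gives no procedure for finding $W(\tau)$ by asking queries. We consider a stability condition and a counting condition.

**(S)** Every $c\in\mathcal C_{m,n}$ has a specifying rule of size $p$ and sensitivity at most $p$.

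**(F)** Every $c\in\mathcal C_{m,n}$ has a family of specifying transcripts, each with at most $p$ queries from $\mathcal Q_p$, such that every $\tau\in\Omega_p(c)$ extends at least one and at most $p$ of them.

We use Theorems 1.4 and 1.5 of Huang [14]: a boolean function of sensitivity $s$ has real degree at most $s^2$ and block sensitivity at most $s^4$. Block sensitivity is the largest number of disjoint sets of coordinates, at one input, such that flipping any one set changes the value.

A query may have exponentially many valid answers, so we need a consequence that is independent of the alphabet sizes. Its proof adapts an argument of Midrijānis [17]. Related extensions appear in [6, 7].

**Lemma 2.** *A function $f$ of sensitivity at most $s$ on a finite product of nonempty finite sets can be evaluated by adaptively reading at most $s^6$ coordinates.*

*Proof.* Identify the values of $f$ with distinct standard basis vectors. For points $x,y$ and a set $K$ of coordinates, let $x^{y,K}$ agree with $y$ on $K$ and with $x$ elsewhere. Put
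$$\Delta_J(x,y)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}f(x^{y,K}).$$
Call a nonempty set $J$ *active* if $\Delta_J(x,y)\ne0$ for some $x,y$. A nonconstant function has an active singleton.

If $\Delta_J(x,y)\ne0$, then for some value $b$ the boolean function $K\mapsto[f(x^{y,K})=b]$ on the subsets of $J$ has degree $|J|$. Its sensitivity is at most $s$. Hence every active set has at most $s^2$ elements.

Let $J$ be active and maximal under inclusion, with $\Delta_J(x,y)\ne0$. If $x'$ differs from $x$ only at $i\notin J$, then
$$\Delta_J(x',y)-\Delta_J(x,y)=\Delta_{J\cup\{i\}}(x,y')=0,$$
where $y'$ agrees with $y$ on $J$ and $y'_i=x'_i$. So $\Delta_J(x,y)$ does not depend on the coordinates of $x$ outside $J$. Consequently, for every point $z$, the function $f$ is nonconstant on the points that agree with $z$ outside $J$.

To evaluate $f(z)$, read a maximal active set, restrict $f$ to the values read, and repeat until the restriction is constant. Restrictions also have sensitivity at most $s$. The sets $J_1,\dots,J_t$ that are read are therefore disjoint and of size at most $s^2$.

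For each $j$, the preceding argument gives a point $z^j$ that differs from $z$ only within $J_j$ and has $f(z^j)\ne f(z)$. Choose $y$ agreeing with $z^j$ on $J_j$ for all $j$. The boolean function $K\mapsto[f(z^{y,K})=f(z)]$ has sensitivity at most $s$ and block sensitivity at least $t$. Thus $t\le s^4$. □

```
Algorithm STABLELEARNER(n)
for k = 1, 2, 4, ... do
    ask good queries until at most one concept of C_{k,n} is consistent;
    if a concept h remains then
        take a rule W for h as in (S), with p = p(k,n);
        evaluate W by Lemma 2, and ask the queries in the resulting set,
            abandoning h at the first answer that is invalid for h;
        if h was not abandoned then output h and halt
```

**Fig. 1.** Learning with stable specifying queries.

**Theorem 1.** *For every set of queries, a class $\mathcal C$ is polynomial-query learnable if and only if (G) and (S) hold. The same is true with (F) in place of (S).*

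*Proof.* (if part) Assume (G) and (S), and run the learner of Fig. 1. Suppose it outputs $h$. The answers received while testing $h$ are valid for $h$, so they extend to some $\tau\in\Omega_p(h)$. The set computed is $W(\tau)$, and the answers on it specify $h$. The target is consistent with these answers, so it equals $h$.

If the target has size $m$, then it is the remaining candidate in the first phase with $k\ge m$, and it is not abandoned. With $p=p(2m,n)$, Lemmas 1 and 2 bound the number of queries by $O(mp+p^6\log 2m)$. Each costs at most $p+n$.

Next we show that (F) implies (S). Let $W(\tau)$ be the union of the domains of the members of the family that $\tau$ extends. Then $|W(\tau)|\le p^2$, and the answers on $W(\tau)$ specify $c$.

Fix $\tau$, and let $U$ be the set of its sensitive queries outside $W(\tau)$. For each $\sigma\in U$, choose a change at $\sigma$ that alters $W$. The changed teacher still extends every member that $\tau$ extends. It must therefore extend a new member $t_\sigma$, whose domain contains $\sigma$.

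Join distinct $\sigma,\sigma'\in U$ if $\sigma'$ occurs in $t_\sigma$ or $\sigma$ occurs in $t_{\sigma'}$. This graph has at most $(p-1)|U|$ edges. By Turán's theorem, it has an independent set $U'$ with $|U'|\ge|U|/(2p-1)$. Making all the changes in $U'$ at once gives a teacher that extends the $|U'|$ distinct transcripts $t_\sigma$, $\sigma\in U'$. Hence $|U'|\le p$, and $W$ has sensitivity at most
$$p^2+p(2p-1)\le3p^2.$$
Regarding $W$ as a function on $\Omega_{3p^2}(c)$ that ignores the new coordinates gives (S).

(only if part) Lemma 1 gives (G). Let $p$ bound the cost of a learner, and take the transcripts of all its runs with target $c$. Each specifies $c$, and each $\tau\in\Omega_p(c)$ extends exactly one of them. This gives (F), and hence (S). □

## 5 Fixed and Unrestricted Specifying Queries

Condition (S) lies between two simpler conditions.

**(S$_0$)** Every $c\in\mathcal C_{m,n}$ has a constant specifying rule of size $p$.

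**(S$_\infty$)** Every $c\in\mathcal C_{m,n}$ has a specifying rule of size $p$.

Condition (S$_0$), the case of sensitivity zero, is the condition described in words in [11]: one set of queries isolates $c$ whatever valid answers are returned. For all queries we have
$$\text{(G) and (S}_0)\ \Rightarrow\ \text{polynomial-query learnable}\ \Rightarrow\ \text{Las Vegas learnable}\ \Rightarrow\ \text{(G) and (S}_\infty).\tag{$*$}$$
The first implication follows from Theorem 1. The last follows from Lemma 1 and the fact that, against each teacher, some run costs no more than the expectation.

**Definition 4.** *A set $\Gamma$ of Angluin's oracles is* exceptional *if it contains none of MEM, EQU and wEQU, and at least one of the following is true.*

*(+) It contains SUP or DIS, but neither SUB nor wSUB.*

*(−) It contains SUB or EXH, but neither SUP nor wSUP.*

There are $3\cdot2^4=48$ sets of each type, and four of both types. So 92 of the 2047 nonempty sets are exceptional.

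**Theorem 2.** *If $\Gamma$ is not exceptional, the four properties in $(*)$ are equivalent for every class. If $\Gamma$ is exceptional, none of the three implications can be reversed, and each gap can be exponential in $n$.*

For the second assertion we encode search problems as concept classes. A *search problem* has variables $x_i\in A_i$ for $i\in I$, where $I$ and all $A_i$ are finite sets with at least two elements. Certain partial assignments are *solutions*, and every total assignment contains a solution. A partial assignment is *solved* if it contains a solution.

Put $Y_i=\{i\}\times A_i$ and $Y=\bigcup_iY_i$, so that partial assignments are subsets of $Y$. Let $Z=\{z_i,z_i':i\in I\}$ consist of new points. Suppose that $|Y\cup Z|<2^n$. Embed $Y\cup Z$ in $\{0,1\}^n$, and fix a point $\star$ outside it. The class $\mathcal C_n$ has two kinds of concepts.

- The *short* concepts are $Y$, $Z$, $g_i=Y_i\cup\{z_i\}$ and $g_i'=(Y\setminus Y_i)\cup\{z_i'\}$. They have names of length $O(n)$.
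- The *long* concepts are the nonempty unsolved partial assignments. They are named only by truth tables, and so have size at least $2^n$.

Let $\Gamma$ be exceptional of type (+). At least one row of the following table is available.

| | $Z$-test | $Y$-test | probe of $i$ |
|---|---|---|---|
| with DIS | DIS$(Z)$ | DIS$(Y)$ | DIS$(g_i)$ |
| with SUP | SUP$(Y)$ | SUP$(Z)$ | SUP$(g_i')$ |

For a target $c$, the two tests return points of $c\cap Z$ and $c\cap Y$, respectively. If $c\subseteq Y$, the probe of $i$ returns a point of $c\cap Y_i$. In each case the answer is Yes when the set is empty.

**Lemma 3.** *For every sequence of search problems encoded in this way, the following hold.*

*(a) Condition (G) holds, and each concept other than $Y$ has a constant specifying rule of size polynomial in $m$ and $n$.*

*(b) The answer Yes to the $Z$-test, together with probe answers containing a solution, specifies $Y$. A deterministic or Las Vegas procedure that reads a solved assignment in $\mathrm{poly}(n)$ reads yields a polynomial learner of the same kind.*

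*(c) There are a variable $i(\sigma)$ for each query $\sigma$ shorter than $2^n$, and a teacher $\tau_x$ for $Y$ for each total assignment $x$, such that $\tau_x(\sigma)$ depends only on $x_{i(\sigma)}$. If the answers of $\tau_x$ to a set $Q$ of such queries specify $Y$, then the restriction of $x$ to $i(Q)$ is solved.*

*Proof.* (a) If the $Z$-test returns $z_i$, the target is $Z$ or $g_i$, and the $Y$-test tells which. The case of $z_i'$ is the same. If the $Z$-test returns Yes, the target is $Y$ or a long concept. A long concept is not a total assignment, so some probe returns Yes, and the probes together list the concept. There are at most $2^n$ probes, which is at most the size of that concept. This gives the constant rules.

A learner given $m$ can ask both tests and, if $m\ge2^n$, all probes. Thus (G) follows from Lemma 1.

(b) No long concept contains a solution, which proves the first claim. For the second, ask both tests. If the $Z$-test returns Yes, simulate the procedure with probes. If a probe returns Yes, the target is long and we ask all probes. Otherwise the procedure reads a solution, and we output $Y$. For a long target, the answers before the first Yes agree with a fixed total extension of the target. So the simulation lasts no longer than it does on that extension.

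(c) Only SUP, DIS, EXH and their weak versions can belong to $\Gamma$. The hypothesis $h$ of a query shorter than $2^n$ is short. Answer EXH$(h)$ with $\star$. For DIS$(h)$ put $B=Y\cap h$, and for SUP$(h)$ put $B=Y\setminus h$. In both cases $B$ is a union of sets $Y_i$. If it is empty, answer Yes. Otherwise fix $i=i(\sigma)$ with $Y_i\subseteq B$, and answer $(i,x_i)$. For weak queries, replace counterexamples by No. Choose the remaining $i(\sigma)$, and valid answers to longer queries, arbitrarily.

The answer to $\sigma$ is valid for every concept contained in $Y$ that contains $(i(\sigma),x_{i(\sigma)})$. A set $Q$ whose answers specify $Y$ is nonempty. If the restriction of $x$ to $i(Q)$ were unsolved, it would be a long concept consistent with those answers. □

*Proof of Theorem 2.* (non-exceptional sets) It suffices to derive (S$_0$) from (S$_\infty$). Take one transcript $t$ of polynomial length that specifies $c$. Let $Q$ consist of the queries of $t$, together with all available queries among the following:

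- MEM$(w)$ for each counterexample $w$ in $t$;
- EQU$(c)$, SUB$(c)$, SUP$(c)$ and their weak versions, using a shortest name of $c$.

This set has polynomial total length. Suppose that $c'$ is consistent with some answers to $Q$ that are valid for $c$. We show that $c'=c$. This is immediate if EQU or wEQU is available, so assume that neither is.

A Yes or No in $t$ is the only valid answer for $c$, so it is also valid for $c'$. A counterexample $w$ to SUP or DIS belongs to $c$, and it is valid for $c'$ provided that $w\in c'$. If such a counterexample occurs, then MEM, SUB or wSUB is available, because $\Gamma$ is not exceptional. The first gives $w\in c'$ directly, and the others give $c\subseteq c'$.

Symmetrically, a counterexample $w$ to SUB or EXH lies outside $c$, and MEM, SUP or wSUP gives $w\notin c'$. Therefore $c'$ is consistent with $t$, and $c'=c$.

(exceptional sets) Complementing all concepts exchanges SUP with SUB and DIS with EXH, and likewise their weak versions. So we may assume type (+). For $n\ge6$ put $N=2^{\lfloor n/2\rfloor-2}$, and for smaller $n$ let $\mathcal C_n$ contain a single concept. Each problem below has $|Y\cup Z|\le10N^2<2^n$. All lower bounds concern the target $Y$, which has size $O(n)$.

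*First implication.* Take bits $x_1,\dots,x_N$. The solutions are $\{x_1=1\}$, $\{x_N=0\}$, and $\{x_j=0,\ x_{j+1}=1\}$ for $j<N$. Binary search finds one in $O(\log N)$ reads, so the class is polynomial-query learnable.

For each $j\in[N]$, the assignment $0^j1^{N-j}$ contains just one solution, and that solution involves $x_j$. By Lemma 3(c), a constant rule for $Y$ has at least $N$ queries or a query of length at least $2^n$. Hence (S$_0$) fails.

*Second implication.* We use the lossy code problem [15]. Its variables are $u_a\in[N]$ for $a\in[2N]$, and $v_b\in[2N]$ for $b\in[N]$. The solutions are $\{u_a=b,\ v_b=a'\}$ with $a'\ne a$. At most $N$ values of $a$ satisfy $v_{u_a}=a$. Trying random values of $a$ therefore finds a solution in at most four reads on average, and the class is Las Vegas learnable.

Against a deterministic learner, maintain a partial matching between $[2N]$ and $[N]$. When the variable of an unmatched element is read, match it to an unmatched element of the other side. Give each variable read the partner of its element as its value. This is possible for $N$ reads, and the values read contain no solution.

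Answer the learner as in Lemma 3(c), using these values. Suppose it halts at cost at most $N$. Extend the values read to a total assignment $x$. The run is then a run against $\tau_x$ whose transcript does not specify $Y$, a contradiction.

*Third implication.* Take $N+1$ variables with values in $[N]$, and let a solution consist of two variables with equal values. By Lemma 3(a) and (b), conditions (G) and (S$_\infty$) hold.

Suppose that a Las Vegas learner has expected cost at most $P<2^{n-1}$ on $Y$. Run it against $\tau_x$ for a uniformly random $x$. With probability at least $1/2$ it halts at cost at most $2P$. By Lemma 3(c), it has then read two equal values among at most $2P$ variables. Each newly read value is uniform and independent of the past. Hence $1/2\le(2P)^2/(2N)$, and $P\ge\sqrt N/2$. □

The displayed formula in Definition 4 of [11] permits another reading. It compares the entire sets $c[\sigma]$, although the learner sees only one element of each. In our classes, the answer sets of the two tests determine $c\cap Z$ and $c\cap Y$, so these tests satisfy that formula for every concept. The second class above then satisfies both conditions of [11] without being learnable. Thus Theorem 2 of [11] fails for every exceptional set under either reading. Theorem 1 and Corollary 1 of [11] are unaffected.

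## 6 General Concepts

Now let $\mathcal C$ consist of arbitrary languages, and let $\mathcal C_m$ contain those of size at most $m$. Answers may have any length, and specification is relative to all of $\mathcal C$.

We use the customary definition of polynomial-query learning in this setting. The learner receives no input and must halt with the target against every teacher. At every moment, the total length of its queries must be polynomial in the target size $m$ and the length $\ell$ of the longest answer already received. Initially $\ell=1$.

The parameter $n$ now bounds the length of answers.

**(G′)** Condition (G) holds for the sets $T\subseteq\mathcal C_m$, with goodness required only for answers of length at most $n$.

**(S′)** Condition (S) holds for the concepts $c\in\mathcal C_m$, with each factor of $\Omega_p(c)$ cut down to answers of length at most $n$. Nothing is required if a factor becomes empty.

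**(E)** For every $c$, every teacher for $c$ has a finite restriction that specifies $c$.

**Theorem 3.** *For every set of queries, a class of languages is polynomial-query learnable if and only if (G′), (S′) and (E) hold.*

*Proof.* (if part) Run the phases of Fig. 1, taking $m=n=k$ in phase $k$, with three changes.

1. Fix an ordering of $\mathcal Q$ by nondecreasing length. Begin the phase by asking the first $k$ queries of $\mathcal Q_k$, or all of them if there are fewer. If the transcript so far specifies a concept, output it and halt.
2. In the rest of the phase, an answer longer than $k$ ends the phase.
3. If the product for the candidate $h$ has an empty factor, ask the corresponding query and end the phase.

Any output is correct, as in Theorem 1. The queries of phase $k$ have total length polynomial in $k$.

Consider a phase with $k\ge m$ in which no answer is longer than $k$. Unless it halts in step 1, its candidate is the target. Step 3 cannot apply, since it would produce a longer answer. So the target is confirmed and the learner halts. It follows that a phase $k\ge2$ begins only when $k/2<\max(m,\ell)$, which gives the polynomial bound at every moment.

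Finally, an infinite run would ask every query in step 1. Condition (E) excludes this.

(only if part) The transcript of a halting run gives (E). Let $P=P(m,n)$ be the learner's bound. Against a member $\tau$ of the truncated product $\Omega_P(c)$, the learner asks at most $P$ queries, all in $\mathcal Q_P$. Let $W(\tau)$ be the set of these queries. Only its members can be sensitive at $\tau$, so (S′) holds.

Suppose that $T$ violates (G′) with $p=2P$. Give each query an answer of length at most $n$ that is invalid for fewer than $|T|/(2P)$ members of $T$. After any $j\le P$ such answers, at least two members remain consistent. The learner must therefore ask another query, which lies in $\mathcal Q_P$. It thus asks $P+1$ queries, contradicting its bound. □

## 7 Conclusion

When the target size is unknown, boolean concepts are polynomial-query learnable exactly when good queries exist and specifying queries can be chosen with polynomial sensitivity. One further finiteness condition covers arbitrary languages. Among the combinations of Angluin's oracles, the bound on sensitivity matters for exactly 92. For these, no condition satisfied by all Las Vegas learnable classes can guarantee deterministic learnability.

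Our results concern query complexity and give no bound on running time. We leave open the best exponent in place of six in the cost of confirmation, and a comparable local characterization of Las Vegas learning for the exceptional combinations.

## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
2. D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.
3. J. L. Balcázar, J. Castro, and D. Guijarro. A new abstract combinatorial dimension for exact learning via queries. *Journal of Computer and System Sciences*, 64:2–21, 2002.
4. J. L. Balcázar, J. Castro, D. Guijarro, J. Köbler, and W. Lindner. A general dimension for query learning. *Journal of Computer and System Sciences*, 73:924–940, 2007.
5. H. Chase and J. Freitag. Bounds in query learning. In *Proceedings of COLT*, 2020.
6. A. Chattopadhyay, Y. Dahiya, and M. Mahajan. Query complexity of search problems. In *Proceedings of MFCS*, 2023.
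7. N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey, and M. Vinyals. Complexity measures on the symmetric group and beyond. In *Proceedings of ITCS*, 2021.
8. R. Gavaldà. On the power of equivalence queries. In *Proceedings of EuroCOLT*, pages 193–203, 1993.
9. S. Goldwasser, R. Impagliazzo, T. Pitassi, and R. Santhanam. On the pseudo-deterministic query complexity of NP search problems. In *Proceedings of CCC*, 2021.
10. S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Proceedings of COLT*, 2021.
11. Y. Hayashi, S. Matsumoto, A. Shinohara, and M. Takeda. Uniform characterizations of polynomial-query learnabilities. In *Proceedings of Discovery Science*, pages 84–92, 1998.
12. T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, pages 108–117, 1995.
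13. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5), 1996.
14. H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics*, 190:949–955, 2019.
15. O. Korten. Derandomization from time-space tradeoffs. In *Proceedings of CCC*, 2022.
16. L. Lovász, M. Naor, I. Newman, and A. Wigderson. Search problems in the decision tree model. *SIAM Journal on Discrete Mathematics*, 8:119–132, 1995.
17. G. Midrijānis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.
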